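# Marginalized Sparse Attention: When Proxy Noise Costs Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based sparse attention selects tokens with cheap proxy scores, and its error is usually inflated by the error of the proxy. We show that this inflation can vanish when the proxy errors are independent noise, as they are for dithered keys. We introduce *Marginalized Sparse Attention (MSA)*, which reads $k$ tokens and reweights each by its inclusion probability averaged over the noise. If the score noise is Gaussian with standard deviation $\sigma\le1.348$, then on every instance the mean squared error of MSA is at most $1+o(1)$ times that of $k$ draws from the exact attention distribution. Stratified Sparse Attention (SSA) can lose a factor $e^{\sigma^2}$, which exceeds 6 at the end of this range. For every noise density with $\mathbb Ee^{|\xi|}<\infty$, we determine the best asymptotic constant over all adaptive $k$-read algorithms: it is the value of an explicit convex program. For log-concave noise, this value is within a factor 8 of a closed form involving weak $L^1$ norms. For Gaussian noise, it equals 1 up to a threshold $\sigma_*\in[1.348,1.74]$ and is asymptotic to $e^{\sigma^2}/(2\pi\sigma^2)$ for large $\sigma$.

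## 1 Introduction

Long-context decoding spends much of its time moving the key-value (KV) cache through memory. Sparse attention reduces this traffic by scoring all tokens with a compressed proxy and reading only $k$ of them in full. The quality of the result depends on which tokens are read and on how they are weighted.

Current methods treat proxy error in three ways. *Retrieval* methods such as PQCache [15] keep the top proxy scores and drop the rest. *Exact-score sampling* methods [10, 11, 16] compute, certify or assume access to the true scores needed for selection. *Proxy-guided sampling*, as in SSA [8], samples from the proxy and divides by the resulting inclusion probabilities. The proxy error then reappears as variance, and SSA's error bound is proportional to the largest ratio $\rho$ of true to proposal probability among residual tokens. Yet SSA passes scores that are already noisy through a sampler whose purpose is to add randomness. This suggests a question: *Can the error of the proxy serve as the randomness of the sampler, and how much error can be absorbed at no cost?*

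We answer this question for independent score noise. The algorithm is simple. Once a token has been read, its exact score is known, so we can compute its probability of selection over both the sampler and the noise. **Marginalized Sparse Attention (MSA)** divides by that probability. Our contributions are the following.

**I. A Regime of Free Noise:** MSA matches the best worst-case constant for exact scores under Gaussian noise with $\sigma\le1.348$, under any noise bounded by $\log3$, and under Laplace noise of any scale below 1. In the last family, the factor lost by SSA is unbounded.

**II. The Exact Price of Noise:** We identify the asymptotic minimax constant for every noise law in our model. The lower bound covers all adaptive algorithms, biased or not. We evaluate the constant within a factor 8 for log-concave noise, and asymptotically exactly for large Gaussian noise.

**III. A Proxy That Fits the Model:** Dithered scalar quantization produces independent noise for arbitrary keys. It is free at a step size that does not shrink with the context length, the budget or the head dimension.

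## 2 Related Work

Three lines of work are closest to ours.

**Sampling for sparse attention:** vAttention [5] adds uniform samples to a top-$k$ set, and SSA [8] replaces them with proxy-guided samples. Lee et al. [10] sample from the exact softmax. Li [11] obtains the exact-score variance by threshold sampling. That method recovers the exact-score sample from quantized keys through deterministic score bounds, a refinement stage and exact reads of the candidates. Zharkov et al. [16] run priority sampling through an exact search oracle and leave robustness to approximate oracles open. Our guarantees hold when the selection sees only noisy scores and every exact read counts toward $k$.

**Priority sampling:** Priority sampling is due to Duffield, Lund and Thorup [6]. Szegedy [14] proved that its relative variance is at most $1/(k-1)$, and Daliri et al. [4] gave a short proof, which we follow in Theorem 1(a). Unbiasedness for arbitrary independent priorities is known; see Kool et al. [9], who credit Vieira. We show that Szegedy's bound can hold unchanged when the weights are hidden by substantial noise at selection time.

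**Averaging over auxiliary randomness:** Marginal correction is an existing idea. Hashing-based estimators [2, 13] and MagicPIG [3] divide by a collision probability computed from the exact key. Survey statisticians smooth design weights by conditioning on the observed variables [1]. Seita et al. [12] absorb Gaussian minibatch noise by completing it, approximately, to a logistic variable. Our Gaussian result needs no such completion. To our knowledge, the free regime and the minimax constant are new.

## 3 Background and Motivation

### 3.1 Sparse Attention with a Noisy Proxy

**Dense attention:** An *instance* consists of scores $s_i=\mathbf q^\top\mathbf k_i/\sqrt d$ and values $\mathbf v_i$, for $i\in[N]$. Put $w_i=e^{s_i}$, $D=\sum_iw_i$, $a_i=w_i/D$, and
$$
\mathbf o=\sum_ia_i\mathbf v_i,\qquad S^2=\sum_ia_i\|\mathbf v_i-\mathbf o\|^2,\qquad R=\max_i\|\mathbf v_i-\mathbf o\| .
$$
Averaging the values of $k$ independent draws from $(a_i)$ gives mean squared error exactly $S^2/k$. This is our benchmark.

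**Proxy model:** The proxy scores are $\tilde s_i=s_i+\xi_i$. The $\xi_i$ are i.i.d. with a known law $\nu$, and the instance is fixed before they are drawn. We assume that $\nu$ has a density and that $\mathbb Ee^{|\xi|}<\infty$. Define
$$
Y_i=\frac{e^{\xi_i}}{\mathbb Ee^{\xi}},\qquad \tilde w_i=\frac{e^{\tilde s_i}}{\mathbb Ee^{\xi}}=w_iY_i,\qquad \chi=\mathbb E[1/Y]=\mathbb Ee^{\xi}\,\mathbb Ee^{-\xi}>1 .
$$

**Algorithms:** A *$k$-read algorithm* sees all proxy scores and reads at most $k$ tokens, possibly at random and adaptively. A read reveals $(w_i,\mathbf v_i)$. The output $\hat{\mathbf o}$ may be any vector. A constant $C$ is *achievable* if there are $k$-read algorithms and numbers $\epsilon_k\to0$ such that every instance, of any length and dimension, satisfies
$$
\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2\le\frac{CS^2+\epsilon_kR^2}{k}. \tag{1}
$$

### 3.2 Conditional and Marginal Correction

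A *selection function* is a Borel map $\phi:(0,\infty)\to[0,1]$. At threshold $t$, it selects token $i$ with probability $\phi(\tilde w_i/t)$. SSA's budget allocation corresponds to $\phi_0(y)=\min(1,y)$. Averaged over the noise, the selection probability is $\pi(w_i/t)$, where
$$
\pi(x)=\mathbb E\,\phi(xY).
$$
SSA divides by an inclusion probability conditional on the proxies. A selected token of small weight then receives a corrected weight proportional to $1/Y_i$, which fluctuates. Marginal correction gives it the weight $w_i/\pi(w_i/t)$. For $\phi_0$, this tends to $t$ as $w_i/t\to0$, whatever the noise law.

## 4 Introducing Marginalized Sparse Attention (MSA)

We call $\phi$ *regular* if it is the distribution function of a bounded positive random variable. For example, $\phi_0$ is the uniform distribution function.

### 4.1 Final Algorithm

If $N\le k$, we read every token. Otherwise MSA perturbs the proxies, performs one top-$k$ selection, and corrects the weights.

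> **Algorithm 1: Marginalized Sparse Attention**
>
> **Input:** proxy weights $\tilde w_i$, budget $k$, regular $\phi$, and $\pi(x)=\mathbb E\phi(xY)$.
> 1. Draw independent $U_i$ with distribution function $\phi$, and set $T_i=\tilde w_i/U_i$.
> 2. Let $\mathcal K$ index the $k$ largest priorities $T_i$, and let $\tau$ be the $(k+1)$st largest.
> 3. Read each $i\in\mathcal K$ and set $\hat w_i=w_i/\pi(w_i/\tau)$. Set $\hat w_i=0$ for $i\notin\mathcal K$.
> 4. Return $\hat{\mathbf o}=\sum_i\hat w_i\mathbf v_i/\hat D$, where $\hat D=\sum_i\hat w_i$.

With $\phi=\phi_0$, every token with $\tilde w_i>\tau$ is read, so MSA keeps a heavy stratum as SSA does.

### 4.2 Theoretical Insights

We call a selection function *$C$-admissible* if
$$
\frac{x}{x+C}\le\pi(x)\le x\qquad\text{for all }x>0. \tag{2}
$$
The upper inequality controls the number of reads, and the lower one controls the variance. Both are linear in $\phi$. The *price* of the noise is
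$$
C(\nu)=\inf\{C>0:\text{some selection function is $C$-admissible}\}.
$$
We first compare this number with the loss of conditional correction. All proofs are in the Appendix.

**Proposition 1.** *We have $1\le C(\nu)<\chi$, and $\phi_0$ is $\chi$-admissible. SSA [8, Algorithm 1] achieves no constant below $\chi$.*

The next theorem turns admissibility into an error bound that has no $R^2$ term.

**Theorem 1.** *Let $\phi$ be regular and $C$-admissible, and let $2\le k<N$.*

*(a) The weights of Algorithm 1 are pairwise uncorrelated, and*
$$
\mathbb E\hat w_i=w_i,\qquad \operatorname{Var}\hat w_i\le\frac{C\,w_i(D-w_i)}{k-1}.
$$

*(b) There are $\epsilon_k\to0$, depending only on $\nu$, $\phi$ and $C$, such that every instance satisfies*
$$
\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2\le(C+\epsilon_k)\frac{S^2}{k}.
$$
*If $\mathbb EY^{-3}<\infty$, one can take $\epsilon_k=O(k^{-1/5})$.*

Condition (2) also describes the limit of every other algorithm.

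**Theorem 2.** *A constant $C$ is achievable if and only if $C\ge C(\nu)$. Two rounds of reads suffice. With exact scores, $C$ is achievable if and only if $C\ge1$.*

The extra round serves only to handle non-monotone selection functions. We call the noise *free* when $C(\nu)=1$. Let $\Phi$ denote the standard normal distribution function.

**Theorem 3.** *In each of the following cases there is a regular $1$-admissible $\phi$. The noise is therefore free, and Theorem 1 holds with $C=1$.*

*(a) $\mathbb EY^2\le2$ and $\mathbb EY^{-1}\le2$.*

*(b) $|\xi|\le\log3$ almost surely.*

*(c) $\xi\sim N(0,\sigma^2)$ with $\sigma\le\sigma_0:=2\Phi^{-1}(3/4)=1.3489\ldots$*

*(d) $\xi$ has density $e^{-|z|/b}/(2b)$ with $0<b<1$.*

*In (a)–(c) one can take $\phi=\phi_0$.*

For larger noise, the relevant quantity is
$$
\omega=\Big(\sup_{t>0}t\Pr(Y>t)\Big)\Big(\sup_{t>0}t\Pr(1/Y>t)\Big).
$$
This is the product of the weak $L^1$ norms of $Y$ and $1/Y$. SSA's factor $\chi$ is the product of their ordinary $L^1$ norms.

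**Theorem 4.** *(a) If $\nu$ is log-concave, then $\max(1,\omega)\le C(\nu)\le\max(4,8\omega)$.*

*(b) Let $\nu=N(0,\sigma^2)$. There is a threshold $\sigma_*\in[\sigma_0,1.74]$ such that $C(\nu)=1$ for $\sigma<\sigma_*$ and $C(\nu)>1$ for $\sigma>\sigma_*$. As $\sigma\to\infty$,*
$$
C(\nu)=(1+o(1))\,\frac{e^{\sigma^2}}{2\pi\sigma^2}.
$$

*The upper bound in (a) and the asymptotic in (b) are attained by regular selection functions.*

**Remark 1.** At threshold $t$, the variance of the corrected weight of token $i$ is $t\,w_i\,g(w_i/t)$, where
$$
g(x)=x\big(1/\pi(x)-1\big).
$$
With exact scores and $\phi_0$, we have $g(x)=(1-x)_+$. The worst case therefore comes from very light tokens, and tokens near the threshold have slack. Noise preserves the limits $g(0+)=1$ and $g(\infty)=0$. It is free as long as its effect in between fits inside that slack.

### 4.3 Proxy Design

**Dithered keys:** Fix a step $\Delta$, and let the $u_{ij}$ be independent and uniform on $[-\Delta/2,\Delta/2]$. Store the integer $c_{ij}$ nearest to $(k_{ij}+u_{ij})/\Delta$, and score with $\tilde k_{ij}=\Delta c_{ij}-u_{ij}$. For any fixed keys, the errors $\tilde k_{ij}-k_{ij}$ are independent and uniform on $[-\Delta/2,\Delta/2]$ [7]. For $\mathbf q\ne0$, our model therefore holds exactly, with a log-concave law that depends only on $\mathbf q$ and $\Delta$.

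**Corollary 1.** *If $\Delta\|\mathbf q\|/\sqrt d\le\sqrt{12\log2}=2.88\ldots$, then the dithered proxy is free, with $\phi=\phi_0$.*

For example, suppose $\|\mathbf q\|\le\sqrt d$ and the key coordinates lie in $[-4.3,4.3]$. Four levels of a shifted grid cover this range, so two bits per coordinate suffice. At this step size a deterministic bound on the score error can be as large as $1.4\sqrt d$.

**Unknown noise laws:** A variant needs only the normalization of the noise. It uses the proxy weight for light tokens and the exact weight for heavy ones.

**Proposition 2.** *Let the $Y_i$ be independent and positive with mean one, with unknown and possibly different laws. Run Algorithm 1 with $\phi_0$, replacing the weights on $\mathcal K$ by*
$$
\hat w_i=\max(\tilde w_i,\tau)\ \text{ if }w_i<\tau,\qquad \hat w_i=\frac{w_i}{\tilde w_i}\max(\tilde w_i,\tau)\ \text{ if }w_i\ge\tau .
$$
*Then Theorem 1(a) holds with $C=\max_i\max\{1,\ \mathbb E[Y_i(Y_i-1)_+],\ \mathbb E(1/Y_i-1)_+\}$. In particular, $C=1$ if all $Y_i\in[1/2,2]$.*

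## 5 Analytical Comparison

We report no experiments. Table 1 evaluates the results above. A ratio of two constants is also the asymptotic ratio of the budgets needed for the same guarantee.

**Table 1: Asymptotic worst-case mean squared error, in units of $S^2/k$.**

| Score noise | SSA (lower bound) | MSA (optimal) |
|---|---|---|
| Uniform on $[-\log3,\log3]$ | 1.47 | 1 |
| Gaussian, $\sigma=1$ | 2.71 | 1 |
| Gaussian, $\sigma=1.348$ | 6.15 | 1 |
| Laplace, $b=0.9$ | 27.7 | 1 |
| Laplace, $b<1$ | $(1-b^2)^{-2}$ | 1 |
| Gaussian, $\sigma\to\infty$ | $e^{\sigma^2}$ | $\sim e^{\sigma^2}/(2\pi\sigma^2)$ |

**Scope:** Free noise matches the benchmark $S^2/k$. On peaked instances, an exact-score method can do better than this benchmark, and we do not claim to match it there. Deterministic product quantization does not satisfy our model. With independent dithers in each layer, the model holds at every attention call on a fixed token sequence, because a layer's inputs depend only on lower layers. In free-running generation, earlier tokens depend on the stored dithers, and our theorems do not cover that feedback.

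## 6 Conclusion

Independent proxy noise can be treated as part of the sampling design. Its exact price is determined by the two inequalities in (2), and for a wide range of noise laws that price is 1. Open problems include the exact value of $\sigma_*$ and the price of noise that is correlated across tokens.

## A Appendix

Throughout, $g(x)=x(1/\pi(x)-1)$. Condition (2) says that $\pi(x)\le x$ and $g(x)\le C$ for all $x$.

### A.1 Proof of Proposition 1

Dividing (2) by $x$ and letting $x\to0$ gives $C\ge1$. For $\phi_0$ we have $\pi(x)\le x\,\mathbb EY=x$. By Jensen's inequality,
$$
\pi(x)>\mathbb E\frac1{1+1/(xY)}\ge\frac{x}{x+\chi},
$$
so $g<\chi$ everywhere. The function $g$ is continuous. It tends to 1 at zero, since $\pi(x)/x=\mathbb E\min(1/x,Y)\to1$. It tends to 0 at infinity, since $x(1-\pi(x))\le\mathbb E[Y^{-1};Y<1/x]$. Hence $C(\nu)\le\sup g<\chi$.

For SSA, take $N$ even, $w_i=1$ and $v_i=(-1)^i$, so that $\mathbf o=0$ and $S=R=1$. Fix $k$ and let $N\to\infty$. The proposal probabilities $p_i=Y_i/\sum_jY_j$ satisfy $\max_ip_i\to0$ almost surely. The heavy set is thus eventually empty, the $k$ draws are distinct with probability tending to one, and $1-(1-p_i)^k\sim kp_i$ uniformly in $i$.

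By the law of large numbers, the pair $(Y_i,v_i)$ of a draw converges in law to $(Y^*,\varepsilon)$. Here $Y^*$ has the size-biased law of $Y$, and $\varepsilon$ is an independent uniform sign. Since $|\hat{\mathbf o}|\le1$, the mean squared error converges to
$$
\mathbb E\,\frac{\sum_{j\le k}W_j^2}{(\sum_{j\le k}W_j)^2},
$$
where the $W_j$ are independent copies of $1/Y^*$. We have $\mathbb EW_j=1$ and $\mathbb EW_j^2=\chi$. By the strong law and Fatou's lemma, $k$ times this expression has lower limit at least $\chi$. ∎

### A.2 Proofs of Theorem 1 and Proposition 2

The estimator $\hat{\mathbf o}$ is invariant under scaling of the weights, so we take $D=1$. Write $\mathbf u_i=\mathbf v_i-\mathbf o$, so that $\sum_iw_i\mathbf u_i=0$. We first treat a fixed threshold.

**Lemma 1.** *Suppose that $g\le C$ and that $\phi=1$ on $[y_0,\infty)$. For $t>0$, let the $Z_i(t)$ be independent Bernoulli variables with means $\pi(w_i/t)$. Put*
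$$
W_i(t)=\frac{Z_i(t)w_i}{\pi(w_i/t)},\qquad M(t)=\sum_iW_i(t),\qquad \mu(t)=\mathbb E(M(t)-1)^4 .
$$
*Then $\mathbb E\|\sum_iW_i(t)\mathbf u_i\|^2\le CtS^2$. Moreover, $\mu(t)/t$ and $\int_0^t\mu(s)s^{-2}\,ds$ tend to zero as $t\to0$, uniformly over instances. Both are $O(t)$ if $\mathbb EY^{-3}<\infty$.*

*Proof.* The variable $W_i(t)$ has mean $w_i$ and variance $tw_ig(w_i/t)\le Ctw_i$. This gives the first claim. Also $|W_i(t)-w_i|\le\max(w_i,Ct)$, so
$$
\mu(t)\le3\Big(\sum_i\operatorname{Var}W_i(t)\Big)^2+\sum_i\mathbb E(W_i(t)-w_i)^4\le3C^2t^2+C^3t^3+t\sum_iw_i^3g(w_i/t).
$$
Let $H(z)=\int_z^\infty g(x)\,dx/x$. The two quantities in the lemma are at most
$$
3C^2t+C^3t^2+\sup_{0<w\le1}w^2f(w/t),
$$
with $f=g$ and $f=H$ respectively.

For $x\ge1$ we have $1/\pi(x)\le1+C$, and hence $g(x)\le(1+C)\,x\Pr(y_0/Y>x)$. Since $\mathbb E[1/Y]<\infty$, both $g$ and $H$ are finite and tend to zero at infinity. Since $g\le C$, both $z^2g(z)$ and $z^2H(z)$ are bounded on bounded sets. For any $z_0$, the supremum above is at most
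$$
t^2\sup_{z\le z_0}z^2f(z)+\sup_{z>z_0}f(z).
$$
Let $t\to0$ and then $z_0\to\infty$. If $\mathbb EY^{-3}<\infty$, then $z^2f(z)$ is bounded on $(0,\infty)$, and the supremum is $O(t^2)$. ∎

**Proof of Theorem 1(a).** The priorities are independent and continuously distributed, with $\Pr(T_i>t)=\pi(w_i/t)$. Let $\tau_i$ be the $k$th largest priority among the tokens other than $i$. Then $i\in\mathcal K$ exactly when $T_i>\tau_i$, and in that case $\tau=\tau_i$. Given the other priorities, $\hat w_i$ therefore has mean $w_i$ and variance $\tau_iw_ig(w_i/\tau_i)\le Cw_i\tau_i$.

For $i\ne j$, let $\tau_{ij}$ be the $(k-1)$st largest priority among the remaining tokens. Both $i$ and $j$ are selected exactly when $T_i,T_j>\tau_{ij}$, and then $\tau=\tau_{ij}$. Conditioning on $\tau_{ij}$ gives $\mathbb E\hat w_i\hat w_j=w_iw_j$.

Since $\pi(x)\le x$, every selected token has $\hat w_i\ge\tau$. Thus
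$$
k\tau\le\hat D. \tag{3}
$$
Unbiasedness and (3) hold for every budget $k\ge1$, and they give $\mathbb E\tau\le D/k$. Now $\tau_i$ is the threshold of the run with token $i$ deleted and budget $k-1$. Hence $\mathbb E\tau_i\le(D-w_i)/(k-1)$, which proves the variance bound. ∎

**Proof of Theorem 1(b).** Take $Z_i(t)=\mathbf 1\{T_i>t\}$ in Lemma 1. For $t'>t$,
$$
\Pr(T_i>t'\mid T_i>t)=\pi(w_i/t')/\pi(w_i/t).
$$
The $W_i$ are therefore independent right-continuous martingales in $t$. So $M$ is a martingale, and $\hat D=M(\tau)$. Fix $\eta\in(0,1)$. By (3), $\hat D<u$ implies $\tau<u/k$. Doob's inequality gives
$$
\Pr\big(\hat D<\min(u,1-\eta)\big)\le\Pr\Big(\sup_{t\le u/k}|M(t)-1|>\eta\Big)\le\eta^{-4}\mu(u/k).
$$
For $0<z\le1$ we have $1/z\le2\int_z^2u^{-2}\,du$. Consequently,
$$
\mathbb E\big[\hat D^{-1};\hat D<1-\eta\big]\le\frac{2}{\eta^4k}\int_0^{2/k}\frac{\mu(s)}{s^2}\,ds .
$$
Let $L_k(\eta)$ be the supremum of the left side over instances with $D=1$ and $N>k$. Lemma 1 shows that $L_k(\eta)=o(1/k)$.

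Let $G_i$ be the ratio of estimated to true total weight in the run with token $i$ deleted and budget $k-1$. It depends only on the other tokens. When $i\in\mathcal K$, we have $\hat w_i\ge w_i$, and so
$$
\hat D=\hat w_i+(1-w_i)G_i\ge\min(1,G_i).
$$
Since $\hat w_i$ has conditional mean $w_i$ given the other tokens,
$$
\mathbb E\big[\hat w_i/\hat D;\ \hat D<1-\eta\big]\le\mathbb E\big[\hat w_i/G_i;\ G_i<1-\eta\big]\le w_iL_{k-1}(\eta).
$$
On $\{\hat D<1-\eta\}$, convexity gives $\|\hat{\mathbf o}-\mathbf o\|^2\le\sum_i(\hat w_i/\hat D)\|\mathbf u_i\|^2$. On the complement, $\|\hat{\mathbf o}-\mathbf o\|\le\|\sum_i(\hat w_i-w_i)\mathbf u_i\|/(1-\eta)$. Together with part (a), these yield
$$
\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2\le S^2\Big(\frac{C}{(1-\eta)^2(k-1)}+L_{k-1}(\eta)\Big).
$$
Letting $\eta\to0$ slowly with $k$ proves the claim. If $\mathbb EY^{-3}<\infty$, then $L_k(\eta)=O(\eta^{-4}k^{-2})$, and we take $\eta=k^{-1/5}$. ∎

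**Proof of Proposition 2.** Condition on $\tau_i=t$, and put $x=w_i/t$. Given $Y_i$, the token is selected with probability $\tilde w_i/\max(\tilde w_i,t)$. In both cases $\hat w_i$ therefore has mean $w_i$. If $x<1$, its variance divided by $w_it$ is
$$
1-x+\mathbb E[Y_i(xY_i-1)_+]\le1-x+x\,\mathbb E[Y_i(Y_i-1)_+]\le C .
$$
If $x\ge1$, this ratio is $\mathbb E(1/Y_i-x)_+\le C$. Every selected token has $\hat w_i\ge\tau$, so (3) holds. The rest of the proof of Theorem 1(a) applies unchanged. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Let $\phi$ be $C$-admissible, and fix $\eta\in(0,1/4)$. Redefine $\phi$ to be 1 on $[1/\eta,\infty)$. By Markov's inequality, the new function satisfies $\pi(x)\le(1+\eta)x$, and still $g\le C$. Put $k_0=\lfloor\eta k\rfloor$ and $k_1=(1-4\eta)k$. For large $k$ and $N>k$, use the following algorithm.

1. Run Algorithm 1 with $\phi_0$ and budget $k_0$, obtaining $\hat D_0$ and $\hat{\mathbf o}_0$.
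2. Draw $\Theta$ uniformly from $[0,1]$. Let $\hat t$ be the least point of the grid $\{e^{\eta(j+\Theta)}:j\in\mathbb Z\}$ that is at least $\hat D_0/k_1$.
3. With fresh uniform variables $V_i$, put $Z_i(t)=\mathbf 1\{V_i\le\phi(\tilde w_i/t)\}$. If $1\le\sum_iZ_i(\hat t)\le(1-\eta)k$, read the selected tokens and return $\sum_iW_i(\hat t)\mathbf v_i/M(\hat t)$, in the notation of Lemma 1. Otherwise return $\hat{\mathbf o}_0$.

The algorithm reads at most $k$ tokens. Its output is a convex combination of values, so its error is at most $R$. The law of the grid is scale invariant, so we may take $D=1$. All $o(1/k)$ terms below are uniform over instances.

We first show that $\hat D_0$ is accurate. Let $M_0$ and $\tau_0$ be the martingale and threshold of step 1. If $\tau_0>2/k_0$, then more than $k_0$ tokens each contribute at least $2/k_0$ to $M_0(2/k_0)$, which is then larger than 2. For fixed $\delta\in(0,1)$, it follows that
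$$
\Pr(|\hat D_0-1|>\delta)\le\Pr\Big(\sup_{t\le2/k_0}|M_0(t)-1|>\delta\Big)=o(1/k),
$$
by Doob's inequality and Lemma 1.

Let $\mathcal T$ be the set of grid points in $I=[e^{-\eta^2}/k_1,\ e^{\eta+\eta^2}/k_1]$. It depends only on $\Theta$, has at most two elements, and satisfies $\mathbb E|\mathcal T|=1+2\eta$. The last display shows that $\hat t\in\mathcal T$ except with probability $o(1/k)$.

For fixed $t\in I$, the mean of $\sum_iZ_i(t)$ is at most $(1+\eta)e^{\eta^2}k_1\le(1-2\eta)k$. By a Chernoff bound, this sum exceeds $(1-\eta)k$ with probability $o(1/k)$. By Lemma 1, $M(t)<1-\eta$ also has probability $o(1/k)$. Outside an event of probability $o(1/k)$, we thus have
$$
\|\hat{\mathbf o}-\mathbf o\|^2\le(1-\eta)^{-2}\sum_{t\in\mathcal T}\Big\|\sum_iW_i(t)\mathbf u_i\Big\|^2 .
$$
The set $\mathcal T$ is independent of the noise and of the $V_i$. Lemma 1 gives
$$
\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2\le\frac{(1+2\eta)e^{\eta+\eta^2}}{(1-\eta)^2(1-4\eta)}\cdot\frac{CS^2}{k}+o(1/k)\,R^2 .
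$$
Every constant above $C(\nu)$ is therefore achievable. Since $S\le R$, a diagonal choice of parameters achieves $C(\nu)$ itself.

**Lower bound.** Fix $0<C<C(\nu)$. We show that no constant below $C$ is achievable.

*Step 1: a finite certificate.* The selection functions form a weak-* compact convex subset of $L^\infty(0,\infty)$. Each map $\phi\mapsto\pi(x)$ is continuous, because $Y$ has a density. No $\phi$ satisfies (2) at every point, so there are $x_1,\dots,x_J$ at which no $\phi$ satisfies (2) simultaneously.

Put $\ell_j=x_j/(x_j+C)$, and let $\Pi$ be the compact convex set of vectors $(\pi(x_j))_{j\le J}$. The function $\max_j\max(p_j-x_j,\ell_j-p_j)$ has a positive minimum on $\Pi$. The minimax theorem gives $\alpha_j,\beta_j\ge0$ with
$$
\sum_j\alpha_j(p_j-x_j)+\sum_j\beta_j(\ell_j-p_j)>0\qquad\text{for all }p\in\Pi. \tag{4}
$$
By compactness we may perturb all coefficients to be positive. We then rescale so that $\sum_j\alpha_j=1$.

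*Step 2: a random instance.* Put $\bar x=\sum_j\alpha_jx_j$, $N=\lceil k/\bar x\rceil$ and $B=\sqrt N$. Define $b_j>0$ by $\alpha_jx_j^2b_j^2=\beta_j\ell_j^2$. Draw independent $\theta_j\sim\operatorname{Beta}(B,B)$. Each token independently has type $j$ with probability $\alpha_j$. A token of type $j$ has weight $x_j$. Its value is $b_j$ with probability $\theta_j$ and $-b_j$ otherwise. Let $N_j$ count the tokens of type $j$, and let $n_j$ count those that are read.

*Step 3: every algorithm induces a selection function.* Whether token $i$ is ever read is determined by $\tilde w_i$, the algorithm's random seed, and the data of the other tokens. The seed and the other tokens are independent of the type and proxy of token $i$. Averaging over them gives a selection function $\phi_i$ with
$$
\Pr(i\text{ is read}\mid i\text{ has type }j)=\mathbb E\phi_i(x_jY).
$$
Averaging over $i$ shows that $\mathbb En_j=N\alpha_jp_j$ for some $p\in\Pi$. The budget forces $\sum_j\alpha_jp_j\le k/N\le\bar x$. So (4) gives
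$$
\sum_j\beta_j(\ell_j-p_j)\ge0. \tag{5}
$$

*Step 4: the Bayes risk.* After the reads, reveal all types, and hence $D$. The adaptive choice of tokens does not change the likelihood of the observed signs. The $\theta_j$ therefore have independent Beta posteriors with parameter sums $2B+n_j$. Let $\hat\theta_j$ be the posterior means, and put $\gamma_j=2\sqrt{\hat\theta_j(1-\hat\theta_j)}\le1$. By the beta-binomial variance formula, the sum of the unread signs of type $j$ has posterior variance
$$
\gamma_j^2\,\frac{(N_j-n_j)(N_j+2B)}{n_j+2B+1}\ \ge\ \frac{\gamma_j^2N_j^2}{n_j+2B+1}-N_j .
$$
These sums are conditionally independent across types. The risk is at least the expected posterior variance of $\mathbf o$, so the Cauchy–Schwarz inequality gives
$$
\mathbb E|\hat{\mathbf o}-\mathbf o|^2\ge\sum_jx_j^2b_j^2\left(\frac{(\mathbb E[\gamma_jN_j/D])^2}{N\alpha_jp_j+2B+1}-\mathbb E\frac{N_j}{D^2}\right).
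$$

Let $k\to\infty$ along a subsequence on which $p$ converges, and write $p$ also for the limit, which satisfies (5). We have $\mathbb E(1-\gamma_j^2)\le\mathbb E(2\theta_j-1)^2=1/(2B+1)\to0$. Also $N_j/N\to\alpha_j$ and $D/N\to\bar x$ in probability, with $D/N\ge\min_jx_j$. Bounded convergence yields
$$
\liminf k\,\mathbb E|\hat{\mathbf o}-\mathbf o|^2\ge\frac1{\bar x}\sum_j\beta_j\ell_j^2\Big(\frac1{p_j}-1\Big)\ge\frac1{\bar x}\sum_j\beta_j\ell_j^2\Big(\frac1{\ell_j}-1\Big)=\frac C{\bar x}\sum_j\alpha_jx_jb_j^2 .
$$
Here $1/0=\infty$. The second inequality uses $\ell^2/p\ge\ell+(\ell-p)$ and (5).

On the other hand, $\mathbb ES^2\le\mathbb E\sum_ia_iv_i^2\to\bar x^{-1}\sum_j\alpha_jx_jb_j^2$, and $R\le2\max_jb_j$. Averaging (1) over the random instance shows that every achievable constant is at least $C$.

**Exact scores.** Independent draws from $(a_i)$ achieve the constant 1. For $0<C<1$, take $J=1$, $0<x_1<1-C$, $\Pi=[0,1]$ and $\alpha_1=\beta_1=1$. Then (4) holds, and Steps 2–4 apply with $Y\equiv1$. ∎

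### A.4 Proofs of Theorem 3 and Corollary 1

For $\phi_0$ and $t=1/x$, we have $\pi(x)/x=1-\mathbb E(Y-t)_+$. Thus $\phi_0$ is $1$-admissible exactly when, for all $t>0$,
$$
\mathbb E(Y-t)_+\le\frac1{1+t},\qquad\text{or equivalently}\qquad\mathbb E(t-Y)_+\le\frac{t^2}{1+t}. \tag{6}
$$

**(a)** For $t\ge1$, use $(y-t)_+\le y^2/(4t)$ in the first form of (6). For $t\le1$, use $(t-y)_+\le t^2/(4y)$ in the second.

**(b)** Here $Y\in[\alpha,9\alpha]$ for some $\alpha\in[1/9,1]$. For $t$ outside this interval, one of the expectations in (6) vanishes. For $t$ inside it, convexity gives $\mathbb E(Y-t)_+\le(9\alpha-t)(1-\alpha)/(8\alpha)$. We also have $(1+t)(9\alpha-t)\le(1+9\alpha)^2/4$. So (6) follows from
$$
32\alpha-(1+9\alpha)^2(1-\alpha)=(3\alpha-1)^2(9\alpha-1)\ge0 .
$$

**(c)** Increasing $\sigma$ multiplies $Y$ by an independent factor of mean one. By Jensen's inequality this decreases $\pi$, so it suffices to treat $\sigma=\sigma_0$. With $l=\log x$,
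$$
\pi(x)=x\,\Phi(-\sigma/2-l/\sigma)+\Phi(-\sigma/2+l/\sigma),\qquad\pi'(x)=\Phi(-\sigma/2-l/\sigma).
$$
Let $f(x)=\pi(x)-x/(1+x)$. Then $f(x)=xf(1/x)$, so it suffices to consider $x\le1$. Both $f$ and $f'$ tend to zero as $x\to0$. Both vanish at 1, because $\Phi(-\sigma_0/2)=1/4$. For some constant $c>0$,
$$
x^{3/2}f''(x)=\frac1{4\cosh^3(l/2)}-c\,e^{-l^2/(2\sigma^2)} .
$$
So $f''$ has the sign of $l^2/(2\sigma^2)-3\log\cosh(l/2)-\log(4c)$. This expression is strictly convex in $l^2$, because $\tanh(z)/z$ is strictly decreasing. It tends to $+\infty$ as $l\to-\infty$.

Hence $f''$ has at most two zeros in $(0,1)$ and is positive near 0. In particular, $f$ is positive near 0. If $f$ had a zero in $(0,1)$, Rolle's theorem would give four zeros of $f'$ in $[0,1]$, and then three zeros of $f''$ in $(0,1)$. Therefore $f\ge0$.

**(d)** Write $Y=(1-b^2)e^{b(E_1-E_2)}$, with independent standard exponentials $E_1,E_2$. Independently, let $\zeta$ be zero with probability $b$ and standard exponential otherwise. The Laplace transform of $bE_1+\zeta$ is $\frac1{1+bs}\cdot\frac{1+bs}{1+s}$, so this sum is standard exponential.

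Let $\phi$ be the distribution function of $U=(1-b)e^{-\zeta}$. Then
$$
\pi(x)=\Pr(xY/U\ge1)=\mathbb E\min(1,xY'),\qquad Y'=(1+b)e^{-bE_2}.
$$
Since $\mathbb EY'=1$, it remains to check (6) for $Y'$. This is immediate for $t\ge1+b$. For $t<1+b$,
$$
\mathbb E(t-Y')_+=\frac{bt}{1+b}\Big(\frac t{1+b}\Big)^{1/b}\le\frac{bt^2}{(1+b)^2}\le\frac{t^2}4\le\frac{t^2}{1+t}.\qquad∎
$$

**Proof of Corollary 1.** The noise is a sum of independent uniform variables on $[-b_j,b_j]$, where $b_j=\Delta|q_j|/(2\sqrt d)$. The hypothesis says that $\sum_jb_j^2/3\le\log2$. Taking products over the nonzero $b_j$,
$$
\mathbb EY^{-1}=\prod_j\Big(\frac{\sinh b_j}{b_j}\Big)^2,\qquad\mathbb EY^2=\prod_jb_j\coth b_j .
$$
Since $\sinh(b)/b\le e^{b^2/6}$ and $b\coth b\le1+b^2/3$, both products are at most 2. Apply Theorem 3(a). ∎

### A.5 Proof of Theorem 4

Put $F(t)=t\Pr(Y>t)$. This function is continuous and tends to zero at both ends, and $\int_0^\infty F(t)\,dt/t=\mathbb EY=1$. Let $A=F(t_*)\le1$ be its maximum, and let $A'=\sup_t\Pr(Y<t)/t$. Then $\omega=AA'$.

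We use two standard properties of a log-concave density: its survival function is log-concave, and its translates have monotone likelihood ratio. We also use a rescaling. If $\pi(x)\le c_1x$ and $g\le c_2$, then $y\mapsto\phi(y/c_1)$ is $c_1c_2$-admissible.

**Lower bound in (a).** Let $\phi$ be $C$-admissible. Take $t\le t'$ with $x_1:=\Pr(Y>t')>0$, and put $x_2=x_1t'/t\ge x_1$. View $\phi$ as a test of the law of $x_1Y$ against the law of $x_2Y$. Its size is $\pi(x_1)\le x_1$. The threshold test $\mathbf 1\{y>x_1t'\}$ has size $x_1$ and power $\Pr(Y>t)$. By the Neyman–Pearson lemma, $\pi(x_2)\le\Pr(Y>t)$. Therefore
$$
C\ge g(x_2)\ge\frac{t'}{t}\cdot\frac{\Pr(Y>t')\Pr(Y<t)}{\Pr(Y>t)} . \tag{7}
$$
With $t'=t_*$, this gives $C\ge A\Pr(Y<t)/t$ for all $t\le t_*$. For $t>t_*$ the same inequality holds, because $A/t_*\le1\le C$. Hence $C\ge\omega$.

**Upper bound in (a).** Take the regular function $\phi(y)=y$ for $y<A$ and $\phi(y)=1$ for $y\ge A$. It is the maximum of $\mathbf 1\{y\ge A\}$ and $\min(y,A)$. With $t=A/x$, the noise averages of these two functions are
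$$
\pi_1=\Pr(Y>t)=\frac{xF(t)}A,\qquad\pi_2=x\int_0^tF(s)\frac{ds}s .
$$
Thus $\max(\pi_1,\pi_2)\le\pi(x)\le\pi_1+\pi_2\le2x$. Let $t_m$ be the median of $Y$, so that $A'\ge1/(2t_m)$. The function $F$ is log-concave in $\log t$. The following three cases cover all $t>0$.

- Suppose $t\ge t_*$. Log-concavity gives $F(tu)A\le F(t)F(t_*u)$ for $u\ge1$. Integrating against $du/u$ gives $\int_t^\infty F(s)\,ds/s\le F(t)/A$. So $\pi_1+\pi_2\ge x$, and $g(x)\le x/\pi(x)\le2$.
- Suppose $t\le t_m$. Then $\pi(x)\ge1/2$, and $g(x)\le2x\Pr(Y<t)\le2\omega$.
- Suppose $t_m\le t\le t_*$. Then $F(t)\ge F(t_m)=t_m/2$, and $g(x)\le x/\pi_1\le2A/t_m\le4\omega$.

Rescaling gives $C(\nu)\le2\max(2,4\omega)$.

**Threshold in (b).** The price is nondecreasing in $\sigma$. Indeed, a selection function for a larger $\sigma$ can be averaged over the extra noise, which gives the same $\pi$ at a smaller $\sigma$. So the threshold exists, and $\sigma_*\ge\sigma_0$ by Theorem 3(c).

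Write $Y=e^{\sigma Z-\sigma^2/2}$ with $Z$ standard normal. In (7), let $t'$ correspond to $Z=1.25$ and $t$ to $Z=-0.75$. This gives
$$
C(\nu)\ge e^{2\sigma}\,\frac{\Phi(-1.25)\,\Phi(-0.75)}{\Phi(0.75)}>0.0309\,e^{2\sigma}.
$$
Since $e^{3.48}>32.4$, the right side exceeds 1 at $\sigma=1.74$.

**Asymptotic in (b).** Let $A_0=\sup_ze^{\sigma z}\Phi(-z)$. Then $A=e^{-\sigma^2/2}A_0$ and $\omega=A_0^2$. We claim that
$$
A_0\sim\frac{e^{\sigma^2/2}}{\sigma\sqrt{2\pi}} .
$$
The choice $z=\sigma$ gives the lower bound. For $z\ge\sigma-\sqrt\sigma$, the bound $\Phi(-z)\le e^{-z^2/2}/(z\sqrt{2\pi})$ gives the matching upper bound. For $0\le z<\sigma-\sqrt\sigma$, we have $e^{\sigma z}\Phi(-z)\le e^{\sigma z-z^2/2}\le e^{\sigma^2/2-\sigma/2}$. For $z<0$, the expression is at most 1. This proves the claim, so $\omega\sim e^{\sigma^2}/(2\pi\sigma^2)$. Part (a) gives $C(\nu)\ge\omega$.

For the upper bound, let $\sigma$ be large, and take the regular function $\phi(y)=y/\sigma$ for $y<A$ and $\phi(y)=1$ for $y\ge A$. Then $\pi(x)\le(1+1/\sigma)x$. Note that $xY\ge A$ exactly when $e^{\sigma Z}\ge A_0/x$. There are again three cases.

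- If $x\ge\omega$, then $\pi(x)\ge\Phi(\sigma^{-1}\log A_0)=1-o(1)$ and $x(1-\pi(x))\le x\Pr(Y<A/x)\le\omega$. So $g(x)\le(1+o(1))\omega$.
- If $A_0\le x\le\omega$, then $\pi(x)\ge1/2$. So $g(x)\le x\le\omega$.
- If $x\le A_0$, then $\pi(x)\ge(x/\sigma)\,\mathbb E[Y;Z<0]=(x/\sigma)\Phi(-\sigma)$. So $g(x)\le\sigma/\Phi(-\sigma)=o(\omega)$.

Rescaling gives $C(\nu)\le(1+o(1))\omega$. ∎
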